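# A Short Proof of the Characterization of Maximal Oracles for Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle is maximal for clustering if it suffices to cluster every uniformly recursively enumerable class that can be clustered with any oracle at all. Case, Jain, Martin, Sharma and Stephan proved that $E$ is maximal iff $E \geq_T K$ and $E' \geq_T K''$, and that the same holds for learning from positive data. This note gives a simpler proof of the full result. The new ingredient is a class read off directly from a $\Sigma^0_3$ definition of $K''$. Each member includes only finitely many others, so no special clusterer has to be built for it. No completeness theorem for index sets is used.

**Keywords.** Inductive inference, clustering, telltale set, Turing degree.

## 1 Introduction

The purpose of this note is to simplify the proof of the characterization of maximal oracles due to Case, Jain, Martin, Sharma and Stephan [4, Proposition 4.3]. Three claims have to be established:

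1. every $E$ with $E \geq_T K$ and $E' \geq_T K''$ is maximal;
2. every maximal $E$ satisfies $E \geq_T K$;
3. every maximal $E$ satisfies $E' \geq_T K''$.

Learning in the limit goes back to Gold [6]. Angluin [1] characterized the learnable uniformly recursive classes by telltale sets, and de Jongh and Kanazawa [5] treated uniformly recursively enumerable classes. If arbitrary classes are admitted, no oracle is maximal [7]. Related questions are the Turing degrees of universal learners [10] and the arithmetical complexity of learnability [2]. The only earlier proof of the characterization known to me is that of [4]; all comparisons below refer to its report version.

**1.** The first claim follows by running Angluin's algorithm on approximations to telltale sets. This is also the argument of [4].

**2.** The second claim follows from the textbook class of all sets $K \cup \{x\}$ [9]. A version of its usual analysis occurs within the proof in [4].

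**3.** Most of the work in [4] goes into the third claim, and this is where the simplification lies. That proof defines a class by three clauses, with finite sets as parameters. It then designs and verifies a three-case $K''$-clusterer for the class and recovers $\{i : W_i \text{ is cofinite}\}$ from stabilizing sequences. Finally it invokes the theorem, usually proved with movable markers, that this index set has the degree of $K''$.

I keep the plan of [4] to bound an existential quantifier by means of a stabilizing sequence, but use a different class. Its members come from a sequence of columns by overwriting two of them. Counting subsets replaces the special clusterer, and $K''$ is recovered directly by a single equivalence, so the theorem on cofinite sets is not needed.

## 2 The Basic Model

**Basic Notation 2.1.** A *class* $S$ is given by a uniformly recursively enumerable (r.e.) sequence $A_0, A_1, \ldots$ of nonempty subsets of $\mathbb{N}$. For finite $I$ put $A_I = \bigcup_{i \in I} A_i$. The set $\mathrm{disj}(S)$ of *clustering tasks* consists of the nonempty finite $I$ such that $A_i \cap A_j = \emptyset$ for all distinct $i,j \in I$. A *text* for $L$ is an infinite sequence with range $L$, and $L^*$ is the set of finite sequences over $L$.

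The halting problem is $K$, and $E'$ is the jump of $E$. Only two results of recursion theory are used; see [8].

- *Post's Theorem.* A set is $\Sigma^0_{n+1}$ iff it is r.e. relative to the $n$-th jump of $\emptyset$. In particular, $K'$ decides $\Pi^0_2$ predicates and $K''$ is $\Sigma^0_3$.
- *The Limit Lemma.* A total function is $E'$-recursive iff it is the pointwise limit of a uniformly $E$-recursive sequence of functions.

**Definition 2.2** [4, 6]. Given $S$, let $T = \mathrm{disj}(S)$ in the case of *clustering* and $T = \{\{i\} : i \in \mathbb{N}\}$ in the case of *learning*. The sets $A_I$ with $I \in T$ are the *targets*. A machine $M$ *succeeds* on $S$ if, for every target $L$ and every text for $L$, its outputs on the prefixes of the text are all defined and converge to some $J \in T$ with $A_J = L$.

The class is *clusterable*, respectively *learnable*, *relative to* $E$ if a machine with oracle $E$ succeeds on it. The oracle $E$ is *maximal* for clustering if every class that is clusterable relative to some oracle is clusterable relative to $E$. Maximality for learning is defined in the same way.

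**Remark 2.3.** In both cases $T$ is infinite and co-r.e. If the members of $S$ have a common point, then in both cases the targets are just the members of $S$. This use of a common point is taken from [4, Remark 2.4].

## 3 Stabilizing Sequences and Telltale Sets

Let $L$ be a target. A *telltale set* for $L$ is a finite $D \subseteq L$ such that no target $H$ satisfies $D \subseteq H \subsetneq L$. A *stabilizing sequence* for $M$ on $L$ is a $\sigma \in L^*$ such that $M(\sigma\tau) = M(\sigma)$ for all $\tau \in L^*$. The following two facts are well known.

**Property 3.1** [1, 3]. *If $M$ succeeds on $S$, with whatever oracle, then it has a stabilizing sequence on every target $L$. For every such sequence $\sigma$, one has $A_{M(\sigma)} = L$, and $\mathrm{range}(\sigma)$ is a telltale set for $L$.*

**Proof.** If there were no stabilizing sequence, one could alternately append a string over $L$ that changes the output of $M$ and the next entry of a fixed text for $L$. This would give a text for $L$ on which $M$ diverges.

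Let $\sigma$ be stabilizing and let $H$ be any target with $\mathrm{range}(\sigma) \subseteq H \subseteq L$. Extend $\sigma$ to a text for $H$. On this text $M$ converges to $M(\sigma)$, so $H = A_{M(\sigma)}$. This applies to $L$ as well, and so $H = L$. ∎

**Property 3.2** (compare [4, Section 5]). *A target $L$ that includes only finitely many targets has a telltale set.*

**Proof.** Choose one point of $L - H$ for each target $H \subsetneq L$. ∎

## 4 Maximal Oracles

**Proposition 4.1** [4, Proposition 4.3]. *The following conditions on an oracle $E$ are equivalent:*

(a) *$E \geq_T K$ and $E' \geq_T K''$;*

(b) *$E$ is maximal for learning;*

(c) *$E$ is maximal for clustering.*

**Proof.** Fix either learning or clustering. The same argument shows in both cases that maximality is equivalent to (a).

**Sufficiency.** Assume (a), and let some machine with some oracle succeed on $S$. By Property 3.1 every target has a telltale set. List $T$ as $I_0, I_1, \ldots$ recursively in $K$, and put $L_i = A_{I_i}$.

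Inclusion between r.e. sets is $\Pi^0_2$. So $K'$ decides, given $i$, $j$ and a finite $D$, whether $D \subseteq L_j \subsetneq L_i$. Hence $K''$ decides whether $D$ is a telltale set for $L_i$, and can find the first such set $D_i$. Since $K'' \leq_T E'$, the Limit Lemma gives an $E$-recursive array of canonical indices of finite sets $D_{i,s}$ such that, for each $i$, $D_{i,s} = D_i$ for all large $s$.

**Algorithm N.** Given $\sigma$ of length $s$, output $I_i$ for the least $i \leq s$ that passes the test

$$D_{i,s} \subseteq \mathrm{range}(\sigma) \subseteq L_i .$$

If there is no such $i$, output $I_0$.

**Verification.** The algorithm is $E$-recursive because $K \leq_T E$. On a text for a target $L$, the test for each fixed $i$ settles to the truth value of $D_i \subseteq L \subseteq L_i$. As $D_i$ is a telltale set for $L_i$, this is the truth value of $L = L_i$. So $N$ converges to $I_i$ for the least $i$ with $L_i = L$. Thus $E$ is maximal.

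**Necessity.** Now let $E$ be maximal. The oracle $K'$ satisfies (a), so with this oracle $N$ succeeds on any class whose targets all have telltale sets. Remark 2.3, Property 3.2 and the maximality of $E$ therefore give:

> $(*)$ If the members of a class have a common point and each includes only finitely many members, then an $E$-recursive machine succeeds on the class.

This is applied to two classes.

**The Class $S_{\mathrm{halt}}$.** Let $S_{\mathrm{halt}} = \{K \cup \{x\} : x \in \mathbb{N}\}$. The set $K$ is a member, and each member includes just $K$ and itself. By $(*)$, some $E$-recursive $M$ succeeds on this class. Fix a stabilizing sequence $\sigma$ for $M$ on $K$. Then

$$x \notin K \iff (\exists \tau \in (K \cup \{x\})^*)\,[M(\sigma\tau) \neq M(\sigma)].$$

Indeed, if $x \in K$, no such $\tau$ exists by the choice of $\sigma$. If $x \notin K$, then on a text for $K \cup \{x\}$ extending $\sigma$ the machine must abandon $M(\sigma)$, which names $K$. So the complement of $K$ is r.e. relative to $E$, and $K \leq_T E$.

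**The Class $S_{\mathrm{col}}$.** Since $K''$ is $\Sigma^0_3$, there is an r.e. relation $R$ with

$$e \in K'' \iff (\exists n)(\forall y)\, R(e,n,y).$$

Call $n$ a *witness* for $e$ if $(\forall y)\, R(e,n,y)$. As is customary with $\Sigma^0_3$ predicates, pool the candidates below $k$ by forming the uniformly r.e. sets

$$C_{e,k} = \{x : (\exists n < k)(\forall y < x)\, R(e,n,y)\}.$$

A witness contributes all $x$, and any other $n$ contributes only finitely many. Hence *$C_{e,k} = \mathbb{N}$ if $e$ has a witness below $k$, and $C_{e,k}$ is finite otherwise.*

Let $\langle \cdot,\cdot,\cdot \rangle$ be a recursive bijection from $\mathbb{N}^3$ onto the positive integers, and put

$$U_e = \{0\} \cup \{\langle e,k,x \rangle : k \in \mathbb{N},\ x \in C_{e,k}\}.$$

Say that $\langle e,k,x \rangle$ lies in *column* $k$. The set $V_{e,n}$ is obtained from $U_e$ by overwriting columns $n+1$ and $n+2$ as follows and keeping everything else:

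| | column $n+1$ | column $n+2$ |
|---|---|---|
| $U_e$ | $C_{e,n+1}$ | $C_{e,n+2}$ |
| $V_{e,n}$ | $C_{e,n}$ | $\mathbb{N}$ |

Let $S_{\mathrm{col}}$ consist of all $U_e$ and all $V_{e,n}$. These sets are uniformly r.e. and contain $0$. The description of $C_{e,k}$ gives at once:

1. If $e$ has a witness below $n$, then $V_{e,n} = U_e$.
2. If $n$ is the least witness for $e$, then $V_{e,n} \subsetneq U_e$, and the two sets differ only in column $n+1$.
3. If $e$ has no witness, then $U_e$ has no infinite column, and $n+2$ is the only infinite column of $V_{e,n}$.

Members with different parameters $e$ are incomparable, since each member with parameter $e$ contains $\langle e,k,0 \rangle$ for all large $k$. If $e$ has a witness, then by 1 there are only finitely many distinct members with parameter $e$. If $e$ has none, then by 3 no $V_{e,n}$ is included in another member. So each member includes only finitely many members, and by $(*)$ some $E$-recursive machine $O$ succeeds on $S_{\mathrm{col}}$.

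**Hardness of $S_{\mathrm{col}}$.** As $K \leq_T E$ is already known, $E$ decides both $R$ and membership in the sets $U_e$. The statement that $\sigma$ is a stabilizing sequence for $O$ on $U_e$ is therefore $\Pi^0_1$ relative to $E$. Given $e$, the oracle $E'$ can thus find such a sequence $\sigma_e$, which exists by Property 3.1. Let $b_e$ be the largest number of a column met by $\mathrm{range}(\sigma_e)$, or $0$ if none is met. Then

$$e \in K'' \iff (\exists n < b_e)(\forall y)\, R(e,n,y).$$

The implication from right to left is trivial. For the converse, let $n$ be the least witness for $e$. By 2, the telltale set $\mathrm{range}(\sigma_e)$ contains a point of $U_e - V_{e,n}$, and this point lies in column $n+1$. So $n < b_e$.

The right-hand side is a finite disjunction of statements that are $\Pi^0_1$ relative to $E$, so $E'$ decides it. Hence $K'' \leq_T E'$, and (a) holds. ∎

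The proof in [4] also yields a single class that can be clustered only with maximal oracles and has the Finite Containment Property: every finite union of members includes only finitely many members. This by-product is not lost.

**Remark 4.2.** Consider the class of all sets $\{0\} \cup \{2x+1 : x \in A\}$ with $A \in S_{\mathrm{halt}}$ and all sets $\{2x : x \in A\}$ with $A \in S_{\mathrm{col}}$. A finite union of its members adds finitely many points to the copy of $K$, involves finitely many parameters $e$, and has finitely many infinite columns for each $e$ without a witness. By 1 and 3, the class has the Finite Containment Property. So $(*)$ applies to it for every maximal oracle.

Conversely, the two lower bounds above require of a machine only that it converges on all texts for targets, with different limits for different targets. They therefore apply to the two halves of this class. Thus the class is clusterable, or learnable, relative to $E$ iff $E$ satisfies (a).

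## 5 Conclusion

The two conditions on a maximal oracle correspond to the two inclusions tested in Angluin's algorithm. The condition $E \geq_T K$ serves to check that the data lie inside a hypothesis, and $E' \geq_T K''$ serves to find a telltale set in the limit. The class $S_{\mathrm{col}}$ shows directly why the second condition is needed: every telltale set for $U_e$ bounds the least witness for $e \in K''$, if there is one.
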